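# Action Deception in Finite Reachability Games: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Action deception is the concealment of some of one's actions from an opponent. Kulkarni and Fu (2021) studied it in finite, deterministic, turn-based reachability games against an opponent who, whenever he can, makes moves that he perceives to be safe. Their main result is that (1) deception never enlarges the sure winning region, and (2) it can enlarge the almost-sure winning region if the opponent gives every such move a fixed positive probability. We prove both statements at full strength. Our proof of (1) reuses the winning strategies of the true game. It needs neither a rank-by-rank comparison of perceptual games nor a fixed-point computation on the hypergame. We also show, on a six-state game, that their algorithm for the almost-sure region can return a state that is not almost-sure winning, and we replace it with a classical algorithm for Markov decision processes.

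## 1. Introduction

A reachability game is played on a graph by P1 ("she"), who wants to visit a set of final states, and P2 ("he"), who wants to avoid it. In the model of Kulkarni and Fu (2021), cited below as KF, P2 knows only some of P1's actions. He revises his perception as he watches her play, and he chooses moves that are safe in the game he currently perceives. The question is: *can P1 win from a state at which she would lose to a fully informed opponent?*

For finite, deterministic, turn-based games, the main result of KF answers this in two parts.

1. Under the sure winning condition she cannot, however P2 revises his perception (Theorem 1, there and here).
2. Under the almost-sure winning condition she sometimes can, provided that P2 is memoryless and randomizes over all moves that look safe (Theorem 2, there and here).

The second part needs only an example, so our simplification concerns the first. A strategy of P2 that defeats all of P1's actions also defeats any subset of them. His winning strategy in the true game therefore looks safe under every perception, and P1 can never rule out that he is playing it.

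KF also claim, in their Theorem 3, that P1 wins almost surely from every state returned by their Algorithm 3. We do not prove this claim, because it is false. Section 5.2 gives a counterexample and, for games in which no transition leaves the final set, determines exactly when that algorithm is right. Our Theorem 3 supplies the intended conclusion, and its converse, for a different algorithm.

### 1.1 Related Work

Hypergames are due to Bennett (1977), and permissive strategies to Bernet, Janin, and Walukiewicz (2002). The model used here was introduced by Kulkarni and Fu (2020), and the sure winning theorem was added in KF.

The proof in KF is the only earlier proof of that theorem known to us. It first shows that perceived winning regions are monotone in the action set, by an induction that compares the attractor ranks of two games. It then introduces a further attractor algorithm on the hypergame, takes its output to be the deceptive winning region, and analyzes its first iteration in two cases. Shi, Han, and Fu (2023, Lemma 3.7) state the analogous inclusion of winning regions for concurrent games, and also justify it by the computation of those regions.

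We keep KF's observation that truly safe moves always look safe. We replace the induction, the hypergame algorithm and the case analysis with the familiar principle that a winning strategy remains winning when the opponent loses moves. The only other ingredient is memoryless determinacy of the true game (McNaughton, 1993; Zielonka, 1998). KF take this as background, and we include its proof.

The reduction of almost-sure deception to a Markov decision process appears, for misperceived payoffs, in Kulkarni, Luo, Leslie, Kamhoua, and Fu (2020). Almost-sure reachability in such processes is classical. Our Theorem 3 follows Chatterjee and Łącki (2013, Lemmas 1 and 11), and we claim no novelty for its method. We know of no earlier report of the error in KF's algorithm.

**Structure of this paper.** Sections 2 and 3 define the games and the hypergame. Section 4 treats sure winning, Section 5 treats almost-sure winning, and Section 6 concludes.

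## 2. Preliminaries

**Definition 1 (Reachability Game).** A reachability game is a tuple $\mathcal G=\langle S,A_1\cup A_2,T,F\rangle$, where

- $S$ is a finite set, partitioned into P1's states $S_1$ and P2's states $S_2$;
- $A_1$ and $A_2$ are the finite action sets of the two players;
- $T(s,a)\in S$ is the successor of $s\in S_j$ under an enabled action $a\in A_j$, and every state has an enabled action;
- $F\subseteq S$ is the set of final states.

P1 wins a play if it visits $F$, and P2 wins otherwise. As in KF, strategies are memoryless and may be randomized. A strategy is *sure winning* at $s$ if its owner wins every play from $s$ that follows it. It is *almost-sure winning* at $s$ if its owner wins with probability one against every opposing strategy. We write $\mathsf{Win}_j$ for the set of states at which player $j$ has a sure winning strategy.

**Lemma 1 (Memoryless Determinacy).** *There are a partition $S=W\cup L$ with $F\subseteq W$ and deterministic strategies $\sigma_1$ of P1 and $\sigma_2$ of P2 such that*

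- *(a) every play from $W$ that follows $\sigma_1$ visits $F$;*
- *(b) every play from $L$ that follows $\sigma_2$ stays in $L$.*

*Proof.* Start with $W=F$. As long as possible, add to $W$ either a P1 state with a move into $W$, which $\sigma_1$ selects, or a P2 state all of whose moves lead into $W$. Under $\sigma_1$, each move from $W\setminus F$ leads to a state that entered $W$ earlier, which gives (a). Among the remaining states $L$, no P1 state has a move into $W$, and every P2 state has a move into $L$, which $\sigma_2$ selects. This gives (b). Elsewhere the strategies are arbitrary. ∎

Thus $W=\mathsf{Win}_1$ and $L=\mathsf{Win}_2$, and $W$ is also P1's almost-sure winning region.

**Example 1 (Part A).** Let $S_1=\{p,u\}$, $S_2=\{q,r,d,f\}$ and $F=\{f\}$. Let $A_1=\{a_1,a_2,a_3\}$ and $A_2=\{b_1,b_2\}$. The states $d$ and $f$ are absorbing, and the other transitions are as follows.

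| State | Owner | Transitions |
|---|---|---|
| $p$ | P1 | $a_1\mapsto d,\quad a_2\mapsto d,\quad a_3\mapsto f$ |
| $u$ | P1 | $a_1\mapsto r,\quad a_2\mapsto u,\quad a_3\mapsto d$ |
| $q$ | P2 | $b_1\mapsto p,\quad b_2\mapsto q$ |
| $r$ | P2 | $b_1\mapsto p,\quad b_2\mapsto d$ |

P1 wins from $p$ by playing $a_3$, while P2 keeps the play in $\{u,q,r,d\}$ by always playing $b_2$. Hence $\mathsf{Win}_1=\{p,f\}$.

## 3. Dynamic Hypergame for Action Misperception

A *perception* of P2 is a set $X\subseteq A_1$, and $\Gamma=2^{A_1}$ is the set of all perceptions. The *perceptual game* $\mathcal G(X)$ is $\mathcal G$ with P1 restricted to the actions in $X$. If she has no available action, the play ends, and she loses unless $F$ has been visited. The winning regions of $\mathcal G(X)$ are denoted by $\mathsf{Win}_j(X)$. The *true game* is $\mathcal G(A_1)=\mathcal G$.

P2 starts with a perception $X_0\subsetneq A_1$. He updates it by an *inference mechanism*, which is any map $\eta:\Gamma\times A_1\to\Gamma$ with $a\in\eta(X,a)$. P1 knows $\mathcal G$, $X_0$ and $\eta$, so she can track his perception.

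**Definition 2 (Dynamic Hypergame).** The hypergame $\mathcal H$ has states $V=S\times\Gamma$, of which player $j$ owns $V_j=S_j\times\Gamma$. Its final states are $\mathcal F=F\times\Gamma$. For $a$ enabled at $s$, its transitions are

$$
\Delta((s,X),a)=
\begin{cases}
(T(s,a),\eta(X,a)) & \text{if } s\in S_1,\\
(T(s,a),X) & \text{if } s\in S_2.
\end{cases}
$$

Strategies in $\mathcal H$ may depend on both components of the current state. Every play of $\mathcal H$ projects to a play of the true game.

**Example 1 (Part B).** Let $X_0=\{a_1,a_2\}$ and $\eta(X,a)=X\cup\{a\}$. Only the private action $a_3$ enters $f$ from another state, so $\mathsf{Win}_2(X_0)=S\setminus\{f\}$.

## 4. Synthesis under the Sure Winning Condition

### 4.1 P2's Permissive Strategies

**Definition 3 (Perceptually Permissive Strategy).** For $s\in S_2\cap\mathsf{Win}_2(X)$, the set of *perceptually permissive actions* at $(s,X)$ is

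$$
M(s,X)=\{b\in A_2 \mid T(s,b)\in\mathsf{Win}_2(X)\}.
$$

A strategy $\mu$ of P2 in $\mathcal H$ is *perceptually permissive* if it uses only actions in $M(v)$ at each $v\in V_2$.

The set $M(s,X)$ is nonempty, since it contains any first move of a strategy that wins $\mathcal G(X)$ from $s$. KF leave it undefined when $s\notin\mathsf{Win}_2(X)$. In that case we let it be any fixed nonempty set of enabled actions. All our results hold for every such choice.

### 4.2 Deceptive Sure Winning Region

**Definition 4 (Deceptive Sure Winning).** The region $\mathsf{DSWin}_1$ consists of the states $v\in V$ at which P1 has a strategy $\pi_1$ such that, for every perceptually permissive $\mu$, all plays from $v$ that follow $\pi_1$ and $\mu$ visit $\mathcal F$.

**Theorem 1.** *For every finite reachability game and every inference mechanism,*

$$
\mathsf{DSWin}_1=\mathsf{Win}_1(A_1)\times\Gamma .
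$$

*In particular, the projection of $\mathsf{DSWin}_1$ onto $S$ is $\mathsf{Win}_1(A_1)$.*

*Proof.* Take $W,L,\sigma_1,\sigma_2$ from Lemma 1 for the true game. From $W\times\Gamma$, P1 ignores the perception and plays $\sigma_1$, which wins whatever P2 does.

From $L$, the strategy $\sigma_2$ avoids $F$ whichever actions P1 uses, and so also when she uses only those in $X$. Hence $L\subseteq\mathsf{Win}_2(X)$ for every $X$. The moves of $\sigma_2$ from $L$ lead into $L$, so some perceptually permissive strategy plays $\sigma_2$ throughout $L\times\Gamma$. Against it, no play from $L\times\Gamma$ visits $\mathcal F$. ∎

KF also write $\mathsf{DSWin}_1$ for the output of their Algorithm 2, and the theorem holds under that reading too. That algorithm starts from $W\times\Gamma$ and adds the states from which P1 can force entry into the current set in one step against permissive moves. The strategy of P2 just constructed keeps the play in $L\times\Gamma$, so nothing is added.

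## 5. Synthesis under the Almost-Sure Winning Condition

Theorem 1 holds because P2 is allowed to pick a truly safe move every time. The following assumption of KF takes this freedom away.

**Assumption 1.** P2 plays a memoryless strategy $\mu$ whose support at every $v\in V_2$ is exactly $M(v)$.

**Definition 5 (Deceptive Almost-Sure Winning).** The region $\mathsf{DAWin}_1$ consists of the states at which P1 has a strategy that reaches $\mathcal F$ with probability one against every $\mu$ satisfying Assumption 1.

**Theorem 2.** *Under Assumption 1, there is a finite game with a state $s\notin\mathsf{Win}_1(A_1)$ such that $(s,X_0)\in\mathsf{DAWin}_1$.*

*Proof.* In Example 1 we have $q\notin\mathsf{Win}_1(A_1)$ and $M(q,X_0)=\{b_1,b_2\}$. At each step spent in $(q,X_0)$, P2 moves to $(p,X_0)$ with the same positive probability, and otherwise stays. So he almost surely moves there, and P1 then wins with $a_3$. ∎

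This witness is a variant of KF's example, with their waiting cycle contracted to a loop. Theorems 1 and 2 complete the proof of the main result. The rest of the section concerns the computation of $\mathsf{DAWin}_1$.

### 5.1 Deceptive Almost-Sure Winning Region

From now on, edges and paths refer to the following graph on $V$. It has an edge $v\to\Delta(v,a)$ for every enabled $a$ if $v\in V_1$, and for every $a\in M(v)$ if $v\in V_2$. Call a set $U\subseteq V$ *good* if every $v\in U$ satisfies two conditions:

- (i) there is a path from $v$ to $\mathcal F$ inside $U$, possibly of length zero;
- (ii) if $v\in V_2\setminus\mathcal F$, then all successors of $v$ lie in $U$.

> **Algorithm 1.** Start with $U=V$. While some $v\in U$ violates (i) or (ii), delete it from $U$. Return the remaining set $U^*$.

**Theorem 3.** *For every finite reachability game and every inference mechanism, under Assumption 1, the set $U^*$ is the largest good set and equals $\mathsf{DAWin}_1$. P1 wins almost surely from all of $U^*$ by always taking the first edge of a shortest path to $\mathcal F$ inside $U^*$.*

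*Proof.* The output is good by the stopping rule. As long as $U$ contains a good set $Q$, no state of $Q$ can be deleted. Hence $U^*$ contains every good set.

Let P1 play the stated strategy from $U^*$ against a strategy $\mu$ satisfying Assumption 1. Let $n=|V|$, and let $\varepsilon\in(0,1]$ be a lower bound on the positive probabilities of $\mu$. By (ii), the play stays in $U^*$ until it reaches $\mathcal F$. Until then, its distance to $\mathcal F$ inside $U^*$ is less than $n$ and drops at each step with probability at least $\varepsilon$. So it avoids $\mathcal F$ for $kn$ steps with probability at most $(1-\varepsilon^n)^k$, which tends to zero. Thus $U^*\subseteq\mathsf{DAWin}_1$.

Conversely, let $v\in\mathsf{DAWin}_1$. Fix a winning strategy of P1, and let $\mu$ be uniform on each set of permissive actions. Let $Q$ be the set of states visited with positive probability when the play starts at $v$ and is stopped on reaching $\mathcal F$. It satisfies (ii) because $\mu$ uses every permissive action. It satisfies (i) because a visit to a state violating (i) would make P1 lose with positive probability. Hence $v\in Q\subseteq U^*$. ∎

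### 5.2 The Algorithm of Kulkarni and Fu

For $Y\subseteq V$, let $\mathsf{Reach}(Y)$ be the set of states with a path to $Y$. Let $\mathsf{Safe}(Y)$ be the largest subset of $Y$ that contains some successor of each of its P1 states and all successors of each of its P2 states.

KF's subroutine Safe-1 computes $\mathsf{Safe}$. Their subroutine Safe-2, applied to $V\setminus Y$, returns $V\setminus\mathsf{Reach}(Y)$. Their Algorithm 3 is therefore the iteration

$$
Z_0=\mathsf{Win}_1(A_1)\times\Gamma,\qquad Z_{k+1}=\mathsf{Safe}(\mathsf{Reach}(Z_k)),
$$

stopped when $Z_{k+1}=Z_k$.

**Proposition 1.** *Suppose that no transition leaves $F$. Then this iteration returns $Z=\mathsf{Safe}(\mathsf{Reach}(\mathcal F))$. Moreover $\mathsf{DAWin}_1\subseteq Z$, with equality if and only if every state of $Z$ has a path to $\mathcal F$ inside $Z$.*

*Proof.* If $\mathcal F\subseteq Y\subseteq\mathsf{Reach}(\mathcal F)$, then $\mathsf{Reach}(Y)=\mathsf{Reach}(\mathcal F)$. This applies to $Y=Z_0$ by Lemma 1(a), so $Z_1=Z$. It applies to $Y=Z$ because no edge leaves $\mathcal F$, so $Z_2=Z$.

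By Theorem 3, $\mathsf{DAWin}_1$ is good, so it lies in $\mathsf{Reach}(\mathcal F)$. It also contains $\mathcal F$, which no edge leaves. It therefore has the closure property in the definition of $\mathsf{Safe}$, and so lies in $Z$. Finally, $Z$ satisfies (ii), so it equals the largest good set exactly when it satisfies (i). ∎

**Example 1 (Part C).** The inclusion can be strict. Since $M(r,X_0)=\{b_1,b_2\}$, there is a path

$$
(u,X_0)\to(r,X_0)\to(p,X_0)\to(f,A_1).
$$

Thus $(u,X_0)$ is a P1 state in $\mathsf{Reach}(\mathcal F)$. It has a loop under $a_2$, so it belongs to $Z$.

However, every winning play from $(u,X_0)$ passes through $(r,X_0)$, where a uniformly randomizing P2 moves to the sink $d$ with probability $1/2$. P1 wins with probability at most $1/2$, even if she uses memory. Hence $(u,X_0)\in Z\setminus\mathsf{DAWin}_1$.

The faulty step in KF is their Lemma 2, which asserts that each state of $Z_{k+1}\setminus Z_k$ has a move into $Z_k$. Here $(u,X_0)\in Z_1\setminus Z_0$ has none. P1 can keep the goal reachable forever by waiting, but she cannot approach it without risk.

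## 6. Conclusion

In finite turn-based reachability games, hiding actions cannot help P1 to win surely, because P2's winning strategy in the true game is permissive under all perceptions at once. Hiding actions can help her to win almost surely when P2 randomizes over all moves that look safe. Both conclusions of KF therefore stand, and neither depends on their synthesis algorithms. To compute the almost-sure region correctly, one must require a path to the goal that stays inside the region being computed.
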